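# Clustering Financial Time Series When the Clusters Move: How Long Is Enough, and How Long Is Too Long?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clusters are estimated on a trailing window, which must be long enough to overcome noise and short enough to be current. We solve this trade-off for a two-block correlation model in which each asset changes block as a Markov chain. A single parameter $\theta$ decides whether any amount of history helps. We find the sharp minimal length of history, a spectral method that attains it, and a one-dimensional formula for the best accuracy achievable in real time. Methods based on the sample covariance matrix work only on an explicit interval of window lengths. For $1<\theta<1.506$ this interval is empty, although recovery is possible.

## 1 Introduction

To cluster assets by correlation is to infer, from past returns, which of them move together today. Marti, Andler, Nielsen and Donnat [2016] proved that the usual algorithms are consistent in a correlation block model. The question behind their study has two sides: short series produce spurious clusters, and long series average away the dynamics. Their model is static, so it shows only the first side, which they examine by simulation. They also ask how the critical length behaves in the two-block model when the correlation is small.

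The static side is now well understood. Bunea et al. [2020] give minimax rates for exact recovery. For small correlations the problem becomes a spiked covariance model, with a known threshold [Baik et al., 2005] and a known optimal error [Miolane, 2017].

For moving structures, error rates are known up to constants [Keriven and Vaiter, 2022; Bienstock et al., 2022]. Thresholds for dynamic networks, analogous to ours, have been predicted by the cavity method [Ghasemian et al., 2016; Dall'Amico et al., 2020]. The closest rigorous results concern a fixed number of large matrix snapshots. They give the mutual information [Reeves, 2020; Chen et al., 2022; Yang et al., 2024] and sharp spectral thresholds [Yang et al., 2026; Du et al., 2026]. Pambukyan and Nersisyan [2026] compare sliding windows with the Bayes filter for a single hidden chain. To our knowledge, earlier work gives neither the real-time accuracy of clustering from an unbounded stream, nor a sharp limit on all methods that pool a window into a covariance matrix.

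We consider $N\to\infty$ assets with correlation $\rho_1$ inside a cluster and $\rho_0$ across clusters. Memberships decorrelate over $\tau$ days. Put

$$\theta=\frac{N\tau(\rho_1-\rho_0)^2}{4(1-\rho_1)^2}.$$

Recovery means classifying the assets better than chance. We prove the following.

- **How long is enough (Theorem 2).** If $\theta\le1$, even the infinite past is useless. If $\theta>1$, the critical length is
$$T_{\min}=\tau\,\frac{\arcsin(\theta^{-1/2})}{\sqrt{\theta-1}}.$$
Below it every method fails. Above it a spectral method succeeds.
- **How long is too long (Theorem 3).** The sample covariance matrix permits recovery only between two explicit lengths. They merge at $T\approx2.28\,\tau$ when $\theta\approx1.506$. For smaller $\theta$, no length works.
- **How accurate one can be (Theorem 1).** The optimal accuracy given the whole past has an explicit formula. It leaves zero like $(\theta-1)^{3/2}$.

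Two steps lead from finitely many snapshots to a stream. A rearrangement inequality reduces an optimization over time profiles to a scalar one, which gives the information carried by an average day. We then show that this average determines the accuracy on the *last* day, where no later data are available.

## Notations

- $X^t\in\mathbb R^N$ is the vector of returns on day $t$, and day $0$ is today.
- $\mathbf 1$ is the all-ones vector, and $P$ is the projection of $\mathbb R^N$ on $\mathbf 1^\perp$.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\|S\|_2^2$ is the expected sum of the squared entries of a random array $S$.
- $\circ$ is the entrywise product, and $\preceq$ is the semidefinite order.
- $\mathrm{KL}$ is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information.
- $\phi(x)=\frac12\big(x-\log(1+x)\big)$.
- $o_P(1)$ tends to zero in probability as $N\to\infty$.

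## 2 The Dynamic Correlation Block Model

### 2.1 The model

Let $\sigma_1(s),\dots,\sigma_N(s)$, $s\in\mathbb R$, be independent stationary $\pm1$ processes that flip at rate $1/2$. Thus $\mathbf E\sigma_i(s)\sigma_i(s')=e^{-|s-s'|}$. The labels on day $t$ are $\sigma^t=\sigma(t/\tau)$.

Given the labels, the $X^t$ are independent centered Gaussian vectors with unit variances. Assets $i\ne j$ have correlation $\rho_1$ if $\sigma_i^t=\sigma_j^t$ and $\rho_0$ otherwise, where $0\le\rho_0<\rho_1<1$. We let $N\to\infty$ with

$$\lambda=\frac{N(\rho_1-\rho_0)}{2(1-\rho_1)},\qquad \alpha=\frac{\tau}{N}$$

fixed in $(0,\infty)$, so that $\theta=\lambda^2\alpha$. In this scaling noise and movement both matter.

Equivalently, $X^t/\sqrt{1-\rho_1}$ is the sum of an independent Gaussian multiple of $\mathbf 1$ (the market factor) and

$$Y^t=\sqrt\lambda\,f_t\,u^t+Z^t,\qquad u^t=u(t/\tau),\quad u(s)=\sigma(s)/\sqrt N, \tag{1}$$

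where $f_t\in\mathbb R$ and $Z^t\in\mathbb R^N$ are independent standard Gaussians.

Since $X$ can be simulated from $Y$, we prove impossibility results for $Y$. Since $PY$ is a function of $X$, we prove positive results for the *projected model*. This is (1) in $\mathbf 1^\perp$, with $u$ replaced by $Pu$. Note that $\|Pu-u\|_2^2=1/N$.

Let $\Lambda(L)$ be the top eigenvalue of the kernel $e^{-|s-s'|}$ on $[0,L]$. Write $L=2\psi\tan\psi$ with $0<\psi<\pi/2$. Direct integration shows that the positive function $\cos((s-L/2)\cot\psi)$ is an eigenfunction, and gives

$$\Lambda(L)=2\sin^2\psi,\qquad \kappa(L):=\frac{\Lambda(L)^2}{L}=\frac{2\sin^3\psi\cos\psi}{\psi}. \tag{2}$$

### 2.2 Accuracy and recovery

**Definition 1.** The *accuracy* of an observation $\mathcal O$ is

$$A(\mathcal O)=\big\|\mathbf E[u^0u^{0\top}\mid\mathcal O]\big\|_2 .$$

The observation is *uninformative* if $A(\mathcal O)\to0$. A method *recovers* the clusters if its output $\hat\sigma\in\{\pm1\}^N$ satisfies $\mathbf P(|\hat\sigma\cdot\sigma^0|\ge cN)\to1$ for some $c>0$.

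The quantity $1-A^2$ is the least mean squared error, averaged over pairs, in predicting the co-membership $\sigma_i^0\sigma_j^0$. Every unit vector $v$ computed from $\mathcal O$ satisfies $\mathbf E(v\cdot u^0)^2\le A(\mathcal O)$. Hence any partition computed from an uninformative observation misclassifies a fraction $1/2-o_P(1)$ of the assets. Replacing $u^0$ by $Pu^0$ changes $A$ by $o(1)$.

### 2.3 Divergence and freezing

For a random signal $S$ and independent standard Gaussian noise $Z$, define the *divergence* $\mathcal K(S)=\mathrm{KL}(S+Z\,\|\,Z)$. It equals $\frac12\|S\|_2^2-I(S;S+Z)$. We write $\mathcal K(S,S')$ for a concatenated signal. The following facts are standard; for (a), compare Polyanskiy and Wu [2016].

**Lemma 1.**

(a) $|\mathcal K(S)-\mathcal K(S')|\le\max(\|S\|_2,\|S'\|_2)\,\|S-S'\|_2$.

(b) $\frac{d}{d\gamma}\mathcal K(S,\sqrt\gamma S')=\frac12\|\mathbf E[S'\mid S+Z,\sqrt\gamma S'+Z']\|_2^2$.

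(c) $\mathcal K(S,S')=\mathcal K(S)+\mathcal K(S')+I(S+Z;S'+Z')$.

*Proof.* Let $S_r$ be a smoothly varying linear image of a fixed square-integrable vector. The gradient formula of Palomar and Verdú [2006] reads $\frac d{dr}\mathcal K(S_r)=\mathbf E\big[\mathbf E(S_r\mid S_r+Z)\cdot\dot S_r\big]$. This gives (b), and it gives (a) with $S_r=(1-r)S+rS'$. Part (c) is the chain rule. ∎

By (b), an extra observation of $u^0u^{0\top}$, which we call a *probe*, bounds the accuracy:

$$\frac{\varepsilon N}{2}A(S+Z)^2\le\mathcal K\big(S,\sqrt{\varepsilon N}\,u^0u^{0\top}\big)-\mathcal K(S). \tag{3}$$

The *window* of length $T$ consists of the days $-1,\dots,-T$. Suppose $T/\tau\to L\in(0,\infty)$, fix $n$, and put $\delta=L/n$. Cut the window into $n$ consecutive periods of equal length, up to one day. Let $b(t)$ be the period of day $t$, period $1$ being the most recent.

*Freezing* replaces $\sigma^t$ by $\sigma(-(b(t)-1)\delta)$. The frozen labels form an $N\times n$ matrix $U$ whose first column is $\sigma^0$. Its rows are independent copies of a Markov chain $\xi\in\{\pm1\}^n$ with covariance

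$$R_{bc}=e^{-\delta|b-c|}.$$

We have $\|u(s)-u(s')\|_2^2\le2|s-s'|$. By Lemma 1(a), freezing therefore changes the divergence of the window by $O(N\sqrt\delta)+o(N)$, with a constant independent of $n$. This remains true if the signal is randomly rotated, or if another signal of squared norm $O(N)$ is appended.

## 3 Clustering methods

### 3.1 Algorithms of interest

We distinguish three classes of methods, with no restriction on running time.

- A *general* method sees the returns in the window together with their dates.
- An *order-blind* method sees the unordered set of daily return vectors. This covers every algorithm applied to Spearman or Kendall correlations.
- A *covariance* method sees $\sum_tX^t$ and $\sum_tX^tX^{t\top}$. This covers every algorithm applied to Pearson correlations.

The following general method compares days with one another and discounts distant pairs.

**Definition 2 (Spectral method with $n$ periods).** Let $n$ divide $T$ and form $R$ with $\delta=T/(n\tau)$. Put

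$$d=N-1,\qquad\beta=\frac{T}{nd},\qquad\mu=(\beta\|R\circ R\|)^{-1/2},\qquad\Omega=\mu(1+\mu)(R^{-1}+\beta\mu I)^{-1}.$$

1. Compute a top unit eigenvector $x$ of the $T\times T$ matrix with entries $\Omega_{b(t)b(t')}\,PX^t\cdot PX^{t'}$.
2. Let $v$ be the unit vector proportional to $\sum_t\Omega_{1,b(t)}\,x_t\,PX^t$.
3. For a large constant $M$, draw independent signs $\hat\sigma_i$ with means $\sqrt Nv_i/M$, clipped to $[-1,1]$.

For $n=1$, the vector $v$ is the first principal component after removal of the market, so this is a covariance method.

### 3.2 A separability condition for the spectral method

We use the following comparison between a Gaussian matrix and its free model.

**Theorem A** (Bandeira, Boedihardjo and van Handel [2023]). *Let $H_0$ be a centered symmetric Gaussian matrix of size $O(N)$ with $\|\mathbf EH_0^2\|=O(1)$. Assume that the covariance matrix of its entries has norm $O(1/N)$. Let $G(z)$ be the power series in $1/z$ solving*

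$$zG=I+\mathbf E[H_0GH_0]\,G,$$

*and assume that it converges for $z>z_0$. Then $\|H_0\|\le z_0+o_P(1)$. Moreover, for unit vectors $a,a'$ independent of $H_0$ and each $c>0$,*

$$\sup_{z\ge z_0+c}\big|a^\top\big((z-H_0)^{-1}-G(z)\big)a'\big|=o_P(1).$$

Their resolvent estimate concerns expectations at non-real $z$. The form above follows by Gaussian concentration and the Lipschitz continuity of resolvents away from the spectrum. Outliers of other models have been located with this equation by Bandeira et al. [2024] and Yang et al. [2026]. Our $\Omega$ is chosen to make the solution at the spectral edge explicit.

**Proposition 1.** *Let $T/\tau\to L\in(0,\infty)$. The spectral method recovers the clusters if $n=1$ and $\theta\kappa(L)>1$. It also does so if $\theta\Lambda(2L)>2$ and $n$ is a sufficiently large constant.*

*Proof.* Work in the projected model. Write $\Omega_{bc}=\omega_b\cdot\omega_c$ for a basis $(\omega_b)$ of $\mathbb R^n$. Let $\mathcal Y$ be the $dn\times T$ matrix with columns $d^{-1/2}Y^t\otimes\omega_{b(t)}$. Split it into signal and noise, $\mathcal Y=\mathcal S+\mathcal Z$, and put

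$$H_0=\begin{pmatrix}0&\mathcal Z\\ \mathcal Z^\top&0\end{pmatrix},\qquad H_1=\begin{pmatrix}0&\mathcal S\\ \mathcal S^\top&0\end{pmatrix}.$$

Then $x$ is a top right singular vector of $\mathcal Y$. Let $y$ be the corresponding left singular vector and $\hat z$ the singular value.

*Step 1: the noise.* Theorem A applies to $H_0$. The matrix $G$ is block diagonal, with blocks $I_d\otimes G_0$ and $\operatorname{diag}(g_{b(t)})$. With $\Gamma_{bc}=\omega_b^\top G_0\omega_c$, its equation becomes

$$z\Gamma=\Omega+\beta\,\Omega\operatorname{diag}(g)\,\Gamma,\qquad zg_b=1+\Gamma_{bb}\,g_b. \tag{4}$$

The matrix $R^{-1}+\beta\mu I$ is positive definite and tridiagonal, with negative entries next to the diagonal. So $\Omega$ has positive entries, and the series for $\Gamma$ and $g$ have nonnegative coefficients. Their sums are the increasing limits of iterating (4) from zero.

At $z_0=1+\mu$, the pair $(\mu R,\mathbf 1)$ solves (4). The series therefore converge at $z_0$, with $\Gamma\le\mu R$ and $g\le\mathbf 1$ entrywise. In particular $\|\mathcal Z\|\le z_0+o_P(1)$.

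We claim that $\Gamma(z_0)=\mu R$ and $g(z_0)=\mathbf 1$. Put $h=\mathbf 1-g(z_0)$. Every solution of (4) satisfies $\Gamma^{-1}=z\Omega^{-1}-\beta\operatorname{diag}(g)$, so at $z_0$ we have $\mu R-\Gamma=\beta\mu R\operatorname{diag}(h)\Gamma$. It follows that

$$h_b/g_b=\mu-\Gamma_{bb}\le\beta\mu^2\sum_cR_{bc}^2h_c .$$

The symmetric matrix $\beta\mu^2R\circ R$ has a positive eigenvector $p$ with eigenvalue $1$. Summing against $p$ gives $\sum_bp_bh_b^2/g_b\le0$, so $h=0$. This proves the claim.

The parameters $\beta,R,\mu$ converge as $N\to\infty$. By geometric domination, so do the series at each $z$ above the limiting $z_0$. From now on we use the limits.

*Step 2: the outlier.* For an age $s\in[0,L]$, let $b(s)$ be its period. Define

$$(\mathcal M_z\zeta)(s)=\lambda\alpha\int_0^Le^{-|s-s'|}\,\Gamma_{b(s)b(s')}(z)\,g_{b(s')}(z)\,\zeta(s')\,ds'.$$

Its spectral radius $r(z)$ is continuous on $[z_0,\infty)$ and decreases strictly to zero. By Step 1, $r(z_0)=\lambda\alpha\mu\Lambda_n$, where $\Lambda_n$ is the top eigenvalue of the kernel $e^{-|s-s'|}R_{b(s)b(s')}$.

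For $n=1$ this gives $r(z_0)^2=\theta\kappa(L)$. As $n\to\infty$, both $\Lambda_n$ and $\delta\|R\circ R\|$ tend to $\Lambda(2L)/2$, the top eigenvalue of $e^{-2|s-s'|}$ on $[0,L]$. Thus $r(z_0)^2\to\theta\Lambda(2L)/2$. Under either hypothesis there is a unique $z_*>z_0$ with $r(z_*)=1$.

The nonzero eigenvalues of $(GH_1)^2$ are those of the matrix

$$\frac\lambda d\,(u^t\cdot u^{t'})\,\Gamma_{b(t)b(t')}\,g_{b(t')}\,f_{t'}^2 . \tag{5}$$

Freeze the labels on $n'$ periods refining the original ones. This changes $\mathcal S$ by $O_P(n'^{-1/2})$ in Frobenius norm. It leaves a matrix of rank at most $n'$, independent of $H_0$.

On the range of the frozen $H_1$, Theorem A lets us replace $\mathcal R=(z-H_0)^{-1}$ by $G$. The frozen matrix (5) reduces to an $n'\times n'$ matrix, which converges to a discretization of $\mathcal M_z$ by the law of large numbers. Let $N\to\infty$ and then $n'\to\infty$. As the spectrum of $GH_1$ is symmetric, we get for each $z>z_0$

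$$\lambda_{\max}(\mathcal R^{1/2}H_1\mathcal R^{1/2})=\sqrt{r(z)}+o_P(1).$$

The left side is below $1$ exactly when $z-H_0-H_1$ is positive definite. Hence $\hat z=z_*+o_P(1)$.

*Step 3: today's labels.* The vector $w=(y,x)$ satisfies $w=\mathcal R(\hat z)H_1w$. Let $a$ be independent of $H_0$ and bounded in probability. The same finite-rank approximation gives $a\cdot w=a^\top G(z_*)H_1w+o_P(1)$. Applying this again with $H_1G(z_*)a$ in place of $a$ gives

$$a\cdot w=a^\top(G(z_*)H_1)^2w+o_P(1).$$

Take $a=(u(-s)\otimes\omega_{b(s)},0)$ and write $\zeta(s)=a\cdot w$. Passing from (5) to the integral as in Step 2, we obtain

$$\zeta(s)=(\mathcal M_{z_*}\zeta)(s)+o_P(1) \tag{6}$$

for each $s$. Since $\zeta$ is bounded, (6) also holds in $L^2[0,L]$. Furthermore,

$$z_*-z_0-o_P(1)\le\hat z-\|\mathcal Z\|\le\|\mathcal S^\top y\|=\sqrt{\lambda\alpha}\,\|\zeta\|_{L^2}+o_P(1).$$

The operator $\mathcal M_{z_*}$ is compact, and self-adjoint for the weight $g_{b(s)}$. Its kernel lies between two positive constants. By the Perron–Frobenius theorem, $1$ is a simple isolated eigenvalue with a strictly positive eigenfunction $\zeta_*$. So $\zeta=c_N\zeta_*+o_P(1)$ in $L^2$, where $|c_N|$ exceeds a positive constant with probability tending to one. Equation (6) at $s=0$ now gives $\zeta(0)=c_N\zeta_*(0)+o_P(1)$.

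View $y$ as a $d\times n$ matrix. Then $\zeta(0)=u^0\cdot y\omega_1$, and $y\omega_1$ is a multiple of $v$ of norm at most $\|\omega_1\|$. Hence $|v\cdot u^0|\ge c$ with probability tending to one, for some $c>0$. Clipping $\sqrt Nv_i$ at $\pm M$ changes this overlap by at most $1/M$. For $M\ge2/c$, the output therefore has $|\hat\sigma\cdot\sigma^0|/N\ge c/(2M)-o_P(1)$. ∎

### 3.3 Conditions under which no method separates the clusters

For $\lambda<1$, put

$$\theta_+=2\alpha\big((1-\lambda^2)^{-1/2}-1\big)=\theta\,(1+O(\lambda^2)).$$

**Proposition 2.** *Let $T/\tau\to L\in(0,\infty)$.*

(a) *If $\theta\Lambda(2L)<2$, the dated window is uninformative.*

(b) *If $\theta\kappa(L)<1$, the input of covariance methods is uninformative.*

(c) *If $\lambda<1$ and $\theta_+\kappa(L)<1$, the unordered window is uninformative.*

*Proof.* We use a conditional second moment, as Banks et al. [2018] and Perry et al. [2018] do for static spikes.

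*Step 1: reduction.* Let $O$ be an independent orthogonal $T\times T$ matrix. It is the identity in (a), uniform among the matrices fixing $\mathbf 1$ in (b), and a uniform permutation in (c). Writing the window as an $N\times T$ matrix, the observation is a function of $XO$. This can be simulated from $YO$, and the noise in $YO$ is still standard Gaussian.

After freezing, the signal is $\sqrt{\lambda/N}\,U(O^\top\Phi)^\top$. Here $\Phi$ has rows $f_t\mathbf e_{b(t)}$, where $(\mathbf e_b)$ is the standard basis of $\mathbb R^n$. We couple $O^\top\Phi$ with a matrix $V$ so that $\|O^\top\Phi-V\|_2^2=o(T)$.

- In (a), take $V=\Phi$.
- In (b), let $V$ have independent $\mathcal N(0,1/n)$ entries. The components of both matrices along $\mathbf 1$ have squared norm $O(1)$. What remains of each is a uniform orthonormal frame in $\mathbf 1^\perp$, times the square root of an independent Gram matrix. Both Gram matrices, divided by $T$, tend to $I/n$ in $L^1$. Use the same frame for both.
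- In (c), let $V$ have independent rows $f\mathbf e_b$ with $f$ standard Gaussian and $b$ uniform. The multinomial counts differ from $T/n$ by $O(\sqrt T)$ in mean, so only that many rows must change.

Let $S=(\sqrt{\lambda/N}\,UV^\top,\sqrt{\varepsilon N}\,u^0u^{0\top})$. It suffices to find $\varepsilon>0$ such that $\mathcal K(S)=o(N)$ for every large $n$. Indeed, (3) and Lemma 1(a) then give $\limsup A^2=O(\sqrt\delta/\varepsilon)$, and we let $n\to\infty$.

Fix a small $\eta>0$. Condition on the event

$$\|U^\top U\|\le(1+\eta)N\|R\|,\qquad\|V^\top V\|\le(1+\eta)T/n. \tag{7}$$

Its probability tends to one, and the fourth moment of the norm of $S$ is $O(N^2)$. By Lemma 1(a), conditioning changes $\mathcal K(S)$ by $o(N)$.

Jensen's inequality gives $\mathcal K(S)\le\log\mathbf Ee^{S\cdot S'}$, where $S'$ is an independent copy. With $B=U^\top U'/N$,

$$S\cdot S'=\lambda\sum_tV_t^\top BV'_t+\varepsilon NB_{11}^2 .$$

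We show that $\mathbf Ee^{S\cdot S'}$ is bounded in $N$. We keep the restriction (7) only for the primed copy, which costs a factor $1+o(1)$.

*Step 2: the factors.* Integrate over $V$, and in (c) also over $V'$, dropping its restriction. The exponential of the first term has expectation at most $\exp\big((1+\eta+o(1))\,N\Theta/2\big)$, where

$$\text{(a) }\ \Theta=\theta\delta\sum_bB_{bb}^2,\qquad\text{(b) }\ \Theta=\frac{\theta L}{n^2}\|B\|_F^2,\qquad\text{(c) }\ \Theta=\frac{\theta_+L}{n^2}\|B\|_F^2 .$$

In (a) and (b) this follows from the Gaussian moment generating function and (7). In (c) each day contributes $n^{-2}\sum_{b,c}(1-\lambda^2B_{bc}^2)^{-1/2}$. By convexity, each summand is at most $1+\theta_+B_{bc}^2/(2\alpha)$.

*Step 3: the labels.* The vector $\xi$ is a ferromagnetic Ising chain without field. For such a chain and $h\ge0$, Newman [1975] proves

$$\mathbf Ee^{h\cdot\xi}\le\exp\big(\tfrac12\mathbf E(h\cdot\xi)^2\big).$$

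All moments of $\xi$ are nonnegative, so replacing $h$ by $|h|$ can only increase the left side. Thus $\mathbf Ee^{h\cdot\xi}\le e^{\|R\|\|h\|^2/2}$ for all $h$. In other words, $\xi$ has variance proxy $\|R\|$.

The product $\xi\circ\xi'$ is again such a chain, with covariance $R\circ R$. So $(\sqrt NB_{bb})_b$ has variance proxy $\|R\circ R\|$.

Given $U'$ satisfying (7), the whole matrix $\sqrt NB$ has variance proxy $(1+\eta)\|R\|^2$, because

$$\mathbf E_Ue^{\sqrt N\operatorname{tr}(H^\top B)}\le\exp\Big(\frac{\|R\|}{2N}\|HU'^\top\|_F^2\Big)\le\exp\Big(\frac{1+\eta}2\|R\|^2\|H\|_F^2\Big).$$

If $w\in\mathbb R^k$ has variance proxy $s$ and $as<1$, then $\mathbf Ee^{a\|w\|^2/2}\le(1-as)^{-k/2}$. This follows by averaging over a Gaussian $h$.

As $n\to\infty$, we have $\delta\|R\|\to\Lambda(L)$ and $\delta\|R\circ R\|\to\Lambda(2L)/2$. Under the respective hypotheses, one small $\eta$ therefore makes $\mathbf E\exp((1+\eta)^3N\Theta/2)$ bounded in $N$ for every large $n$.

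Finally, $\sqrt NB_{11}$ has variance proxy $1$, so $\mathbf Ee^{NB_{11}^2/4}\le\sqrt2$. Take $\varepsilon=\eta/(4+4\eta)$ and apply Hölder's inequality with exponents $1+\eta$ and $1+1/\eta$. ∎

**Proposition 3.** *If $T/\tau\to0$, the dated window is uninformative. If $T/\tau\to\infty$, the unordered window is uninformative, for all $\lambda$ and $\alpha$.*

*Proof.* Let $u'$ be drawn from the posterior law of $u^0$ given $\mathcal O$. Then $A(\mathcal O)^2=\mathbf E(u^0\cdot u')^2$. The Donsker–Varadhan inequality and the last exponential bound above give

$$\tfrac14NA(\mathcal O)^2\le I(\sigma^0;\mathcal O)+\tfrac12\log2 .$$

So it suffices to show $I(\sigma^0;\mathcal O)=o(N)$. The first claim follows from $I\le\lambda T/2$.

For the second, fix $L_0$ and $k$. Call the last $T_0=\lceil L_0\tau\rceil$ days recent and the others old. Given the labels, the density ratio $\ell$ of $Y^t$ to pure noise is at least $p=(1+\lambda)^{-1/2}$. We may therefore generate each old day by first tossing an independent coin, which makes that day pure noise with probability $p$.

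With probability tending to one there are at least $kT_0$ pure-noise days. The opposite event contributes $o(N)$ to the information. Assign $k$ pure-noise days to each recent day.

Reveal the old labels, the coins, and the returns of all unassigned old days. By the Markov property, these carry information at most $N\,I(\sigma_1(0);\sigma_1(-L_0))\le Ne^{-2L_0}$.

Then reveal each group of $k+1$ days in random order. The unordered window is now determined. Given the labels, the groups are independent, and the density ratio of a group is the mean of $\ell$ over its members. By Jensen's inequality, the groups add information at most

$$T_0\,\mathbf E\log\big(1+\ell(Y^t)/k\big).$$

The expectation depends only on $\lambda$ and $k$, and tends to zero as $k\to\infty$. Divide by $N$ and let $N$, $k$ and $L_0$ tend to infinity in that order. ∎

## 4 Optimal accuracy in real time

Put $W(0)=0$, and for $\gamma>0$ put

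$$W(\gamma)=\frac{\int_0^\infty(\cosh x-1)\,e^{-\cosh(x)/(2\gamma)}\,dx}{\int_0^\infty(\cosh x+1)\,e^{-\cosh(x)/(2\gamma)}\,dx}.$$

**Theorem 1.** *The accuracy of the whole past $(X^t)_{t<0}$ converges to the unique $q\in[0,1)$ such that*

$$\lambda q-\log(1+\lambda q)=\max_{0\le m<1}\big\{\lambda m\,W(\lambda\alpha m)+m+\log(1-m)\big\}. \tag{8}$$

*The same limit holds for any dated window with $T/\tau\to\infty$. We have $q>0$ if and only if $\theta>1$. For fixed $\lambda$, as $\theta\downarrow1$,*

$$q\sim\frac{2\,(\theta-1)^{3/2}}{\sqrt3\,(2\lambda+3)} .$$

We will show that each side of (8) is twice the divergence of one day given its past.

### 4.1 The information in one day

Let $\mathcal F$ be a $\sigma$-field such that $(f_0,Z^0)$ is independent of $(\mathcal F,u^0)$. Let $D(\mathcal F)$ be the expected relative entropy, with respect to pure noise, of the law of $Y^0$ given $\mathcal F$. This subsection applies both to (1) and to the projected model.

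**Lemma 2.**

(a) *If $\mathcal F\subset\mathcal F'$, then $0\le A(\mathcal F')^2-A(\mathcal F)^2\le12(1+1/\lambda)^2\big(D(\mathcal F')-D(\mathcal F)\big)$.*

(b) *If $\|\operatorname{Cov}(u^0\mid\mathcal F)\|_2\to0$, then $D(\mathcal F)\le\phi(\lambda A(\mathcal F))+o(1)$.*

*Proof.* Write $u=u^0$.

(a) Let $B=\mathbf E[uu^\top|\mathcal F']-\mathbf E[uu^\top|\mathcal F]$, so that the difference of squared accuracies is $\mathbf E\|B\|_F^2$. Let $\nu'$ and $\nu$ be the two conditional laws of $Y^0$, and let $h(y)=y^\top By-\operatorname{tr}B$. Then $\nu'h-\nu h=\lambda\|B\|_F^2$.

Both laws are mixtures of laws $\mathcal N(0,I+\lambda uu^\top)$ with $\|u\|\le1$. So $\nu h^2$ and $\nu'h^2$ are at most $3(1+\lambda)^2\|B\|_F^2$. By Cauchy–Schwarz,

$$(\nu'h-\nu h)^2\le2(\nu'h^2+\nu h^2)\int(\sqrt{d\nu'}-\sqrt{d\nu})^2\le12(1+\lambda)^2\|B\|_F^2\,\mathrm{KL}(\nu'\|\nu).$$

Divide by $\lambda^2\|B\|_F^2$ and use $\mathbf E\,\mathrm{KL}(\nu'\|\nu)=D(\mathcal F')-D(\mathcal F)$.

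(b) Let $\bar u$ and $C$ be the conditional mean and covariance of $u$, and let $\bar\nu=\mathcal N(0,I+\lambda\bar u\bar u^\top)$. Integrating the log-density ratio of $\bar\nu$ against $\nu$ gives

$$\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))\le\mathrm{KL}(\nu\|\bar\nu)+\phi(\lambda\|\bar u\|^2)+\tfrac12\lambda^2\|C\|_F .$$

By convexity, $\mathrm{KL}(\nu\|\bar\nu)$ is at most the average over $f$ of the conditional divergence of $\sqrt\lambda f(u-\bar u)$. At fixed $f$, this divergence is at most $\lambda f^2/2$.

It is also at most the $\chi^2$-divergence $\mathbf E[e^{\lambda f^2w}\mid\mathcal F]-1$. Here $w=(u-\bar u)\cdot(u'-\bar u)$, and $u'$ is a conditionally independent copy. The variable $w$ is centered, is bounded by $4$, and has variance $\|C\|_F^2$. So this second bound is at most $e^{4\lambda f^2}\|C\|_F^2$. Dominated convergence in $f$ gives $\mathbf E\,\mathrm{KL}(\nu\|\bar\nu)\to0$.

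Finally, $\|\bar u\|^2\le\|\mathbf E[uu^\top|\mathcal F]\|_F$, and $x\mapsto\phi(\lambda\sqrt x)$ is increasing and concave. Jensen's inequality completes the proof. ∎

Let $\mathcal F_T$ be generated by $Y^{-T},\dots,Y^{-1}$, allowing $T=\infty$, and put $D_T=D(\mathcal F_T)$. This sequence is nondecreasing. By stationarity, the divergence of $T$ consecutive days is $\mathcal K_T=\sum_{j<T}D_j$, and

$$TD_\infty=\mathcal K_T+I(Y^0,\dots,Y^{T-1};\mathcal F_\infty).$$

Past and future are independent given $\sigma^0$, so the last term is at most $N\log2$. Therefore

$$\frac{\mathcal K_T}T\le D_T\le D_\infty\le\frac{\mathcal K_T+N\log2}{T}. \tag{9}$$

With Lemma 2(a), this gives

$$0\le A(\mathcal F_\infty)^2-A(\mathcal F_T)^2\le12\Big(1+\frac1\lambda\Big)^2\frac{N\log2}{T}. \tag{10}$$

### 4.2 From finitely many periods to the whole past

**Theorem B** (Reeves [2020], Corollary 1, written for divergences and diagonal coupling). *Let $(x_i,z_i)_{i\le M}$ be i.i.d., with $x_i\in\mathbb R^k$ having finite fourth moments. For fixed $s_{ab}\ge0$, let $S$ have the entries $\sqrt{s_{ab}/M}\,x_{ia}x_{jb}$, where $i,j\le M$ and $a,b\le k$. Take divergences conditionally on the $z_i$ and average them. Then*

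$$\frac{\mathcal K(S)}M\to\max_{0\preceq Q\preceq\mathbf Ex_1x_1^\top}\ \inf_{\Delta\succeq0}\Big\{\mathcal K(\Delta^{1/2}x_1)-\tfrac12\operatorname{tr}\Delta Q+\tfrac12\sum_{a,b}s_{ab}Q_{aa}Q_{bb}\Big\}.$$

Define

$$\Psi(\Delta)=\mathcal K(\Delta^{1/2}\xi),\qquad\Psi^*(Q)=\sup_{\Delta\succeq0}\{\tfrac12\operatorname{tr}\Delta Q-\Psi(\Delta)\},\qquad\chi(m)=\tfrac12\big(m+\log(1-m)\big).$$

The function $\Psi$ is convex, and $0\preceq2\nabla\Psi\preceq R$ [Reeves, 2020, Section 2].

Consider a frozen model with $(\beta_b+o(1))N$ days in period $b$ and a probe of strength $\varepsilon\ge0$. Its divergence, divided by $N$, converges to

$$\max_{0\preceq Q\preceq R,\ m\in[0,1)^n}\Big\{\sum_b\beta_b\Big(\frac\lambda2m_bQ_{bb}+\chi(m_b)\Big)+\frac\varepsilon2Q_{11}^2-\Psi^*(Q)\Big\}. \tag{11}$$

To see this, apply Theorem B with rows $(\xi,0)$ for assets and $(0,f\mathbf e_b)$ for days in period $b$. The side information $z_i$ records the type of a row, and the types have proportions $1:\beta_1:\dots:\beta_n$. Fluctuations in their counts cost $o(N)$ by Lemma 1(a).

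The first and last terms in Theorem B involve only the diagonal blocks belonging to the types. Deleting the other entries of $Q$ cannot lower the infimum, so we may take $Q$ block diagonal. The infimum then splits by type. A Gaussian factor contributes $\inf_{\gamma\ge0}\{\phi(\gamma)-\gamma m/2\}=\chi(m)$, which gives (11).

We use (11) in two ways.

- Maximizing over $m$ first turns the sum into $\sum_b\beta_b\phi(\lambda Q_{bb})$.
- If $\varepsilon=0$ and all $\beta_b=\alpha\delta$, maximizing over $Q$ first gives, by convex duality, the maximum of
$$J(m)=\Psi\big(\lambda\alpha\delta\operatorname{diag}m\big)+\alpha\delta\sum_b\chi(m_b).$$

The next lemma shows that constant profiles are almost optimal, uniformly in the horizon. Its sorting step is in the spirit of Lorentz [1953].

**Lemma 3.** $\max_mJ(m)\le\max_{0\le c<1}J(c\mathbf 1)+\log2$.

*Proof.* By Lemma 1(b), the derivative of $\Psi$ in the $b$th diagonal entry is half the second moment of the posterior mean of $\xi_b$. It increases when any other observation improves. Hence $J$ is supermodular:

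$$J(m)+J(m')\le J(m\wedge m')+J(m\vee m').$$

Next, cut a profile into two consecutive pieces. By Lemma 1(c) and the Markov property, $\Psi$ is the sum of its values on the pieces plus a term in $[0,\log2]$. By stationarity, exchanging the pieces does not alter their separate values. So a cyclic shift changes $J$ by at most $\log2$.

List the $n$ cyclic shifts of $m$. Run bubble sort on the list, replacing each compared pair by its coordinatewise minimum and maximum. The sum of the values of $J$ never decreases. In every coordinate the list contains the same numbers $m_1,\dots,m_n$, so the sorted vectors are constant. Therefore

$$n\,(J(m)-\log2)\le\sum_bJ(m_b\mathbf 1).\qquad∎$$

**Proposition 4.** *With $q$ defined by (8), $D_\infty\to\phi(\lambda q)$, both in (1) and in the projected model.*

*Proof.* Observe $\sqrt\gamma\,\sigma_1(s)$ in white noise. The conditional mean $\pi_s$ of $\sigma_1(s)$ given all earlier observations is stationary. It solves

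$$d\pi=-\pi\,ds+\sqrt\gamma\,(1-\pi^2)\,dB \tag{12}$$

for a Brownian motion $B$ [Wonham, 1965]. The invariant density is proportional to $(1-\pi^2)^{-2}\exp\big(-1/(\gamma(1-\pi^2))\big)$. Substituting $\pi=\tanh(x/2)$ gives $\mathbf E\pi^2=W(\gamma)$.

By Duncan's theorem [1970], an interval of length $L$ has divergence $\gamma LW(\gamma)/2$ conditionally on its past. As in (9), removing the conditioning lowers this by at most $\log2$. Lemma 1(a) extends to white noise by finite-dimensional projection. It shows that the unconditional divergence is within $\gamma L\sqrt{2\delta}$ of $\Psi(\gamma\delta I)$.

Take $\gamma=\lambda\alpha c$ and maximize over $c$. Lemma 3 and (8) give

$$\big|\max J-\alpha L\,\phi(\lambda q)\big|\le\log2+O(\sqrt\delta).$$

Use (11), undo the freezing, and let $n\to\infty$. For $T/\tau\to L$ we get

$$\limsup_N\big|\mathcal K_T/N-\alpha L\,\phi(\lambda q)\big|\le\log2 .$$

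Projection changes $\mathcal K_T$ by $O(\sqrt N)$. Now apply (9) and let $L\to\infty$. ∎

### 4.3 From the information rate to the accuracy

For linear white-noise channels, information determines the causal estimation error [Duncan, 1970; Guo et al., 2005]. We now prove a nonlinear counterpart for labels seen through unobserved factors.

*Proof of Theorem 1.* Since $0\le W<1$, the right side of (8) lies in $[0,2\phi(\lambda))$. So $q$ is well defined.

*Lower bound.* Work in the projected model. We use the pinning argument of Montanari [2008] and Raghavendra and Tan [2012].

Let $k_0=\lceil\sqrt N\rceil$ and draw independent uniform indices $j,i_1,i_2,\dots$. Conditionally on these indices and on $\mathcal F_\infty$, the chain rule gives

$$\sum_{k<k_0}I\big(\sigma^0_j;\sigma^0_{i_{k+1}}\mid\sigma^0_{i_1},\dots,\sigma^0_{i_k}\big)\le\log2 .$$

Choose $k<k_0$ whose expected term is at most $(\log2)/k_0$. Let $\mathcal F'$ be $\mathcal F_\infty$ enlarged by $i_1,\dots,i_k$ and their labels on day $0$. Pinsker's inequality gives

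$$\|\operatorname{Cov}(u^0\mid\mathcal F')\|_2^2\le(2\log2)/k_0\to0 .$$

We must check that these labels do not improve the accuracy. Put $T=\lceil N^{3/4}\rceil$. The labels have entropy at most $k_0\log2$. So the days $0,\dots,T-1$ have total divergence at most $TD_\infty+k_0\log2$ given $\mathcal F'$.

By Lemma 1(c), this total is at least the sum of their separate divergences given $\mathcal F'$. By Lemma 1(a), each of these is at least $D(\mathcal F')-\lambda\sqrt{2T/\tau}$. Thus

$$0\le D(\mathcal F')-D_\infty\le\frac{k_0\log2}T+\lambda\sqrt{2T/\tau}\to0 .$$

The two parts of Lemma 2 now yield

$$D_\infty\le D(\mathcal F')\le\phi(\lambda A(\mathcal F'))+o(1)=\phi(\lambda A(\mathcal F_\infty))+o(1).$$

By Proposition 4, $\liminf A(\mathcal F_\infty)\ge q$.

*Upper bound.* Work in (1). Fix $q'>q$ and $L$, and let $T=\lceil L\tau\rceil$. Put $c=\phi(\lambda q')-\phi(\lambda q)$, and choose $\eta>0$ with $\lambda\sqrt{2\eta/\alpha}\le c/2$.

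Append to the window the next $\lceil\eta N\rceil$ days. Each adds at most $D_\infty$ to the divergence. Now replace their labels by $\sigma^0$. By Lemma 1(a), applied conditionally on $\mathcal F_T$, this costs at most $\lambda\eta N\sqrt{2\eta/\alpha}+o(N)$. The total increase is therefore at most $\eta N\big(\phi(\lambda q)+c/2\big)+o(N)$.

Freeze the window, and put

$$F(Q)=\alpha\delta\sum_b\phi(\lambda Q_{bb})-\Psi^*(Q),\qquad F_*=\max_{0\preceq Q\preceq R}F(Q).$$

The appended days raise $\beta_1$ by $\eta$. So (11) gives, for every admissible $Q$,

$$F(Q)+\eta\,\phi(\lambda Q_{11})\le F_*+\eta\big(\phi(\lambda q)+c/2\big)+O(\sqrt\delta).$$

In particular, $F(Q)\le F_*-\eta c/2+O(\sqrt\delta)$ whenever $Q_{11}>q'$. Take $\varepsilon=\eta c$. Since $Q_{11}\le1$, treating the cases $Q_{11}>q'$ and $Q_{11}\le q'$ separately gives

$$\max_Q\Big\{F(Q)+\frac\varepsilon2Q_{11}^2\Big\}\le F_*+\frac\varepsilon2q'^2+O(\sqrt\delta).$$

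By (11), the left side is the limiting divergence per asset of the frozen window with a probe. Undo the freezing and apply (3). As $\varepsilon$ does not depend on $n$, letting $n\to\infty$ gives $\limsup A(\mathcal F_T)\le q'$. Finally let $q'\downarrow q$ and $L\to\infty$, using (10).

The accuracy of $X$ lies between those of the two models, up to $o(1)$, so it tends to $q$. The claim about long windows follows from (10).

*The threshold.* Apply Itô's formula to $\pi^2$ and $\pi^4$ in (12). Stationarity gives

$$2W=\gamma\,\mathbf E(1-\pi^2)^2,\qquad 4\,\mathbf E\pi^4\le6\gamma W .$$

Hence $W(\gamma)\le\gamma/2$ and $W(\gamma)=\gamma/2-\gamma^2/2+O(\gamma^3)$.

The function maximized in (8) is therefore at most $(\theta-1)m^2/2-m^3/3$. Near zero it equals

$$\frac{\theta-1}2m^2-\Big(\frac13+\frac{\theta^2}{2\lambda}\Big)m^3+O(m^4).$$

So its maximum is positive exactly when $\theta>1$. As $\theta\downarrow1$, any maximizer is $O(\theta-1)$, and the maximum is asymptotic to $(\theta-1)^3/(54a^2)$ with $a=\frac13+\frac1{2\lambda}$. The left side of (8) is asymptotic to $\lambda^2q^2/2$, which gives the stated expansion. ∎

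## 5 Critical lengths

### 5.1 How long is enough

**Theorem 2.** *If $\theta\le1$, the whole past is uninformative. If $\theta>1$, put*

$$L_{\min}=\frac{\arcsin(\theta^{-1/2})}{\sqrt{\theta-1}},$$

*and let $T/\tau\to L\in[0,\infty]$.*

- *If $L<L_{\min}$, the dated window is uninformative.*
- *If $L>L_{\min}$, the spectral method recovers the clusters from data in the window, in polynomial time.*

*Proof.* The first claim is part of Theorem 1. By (2), $\Lambda(2L)/2=\sin^2\psi$ when $L=\psi\tan\psi$. So $\theta\Lambda(2L)/2$ increases strictly with $L$ and equals $1$ at $L_{\min}$. Below $L_{\min}$, apply Propositions 2(a) and 3. Above it, apply Proposition 1 to the most recent $L'\tau$ days, rounded to a multiple of $n$, where $L_{\min}<L'<L$. ∎

### 5.2 How long is too long

The logarithmic derivative of $\kappa$ in $\psi$ is $3\cot\psi-\tan\psi-1/\psi$. It decreases strictly from $+\infty$ to $-\infty$ and vanishes at $\psi\approx0.9015$. So $\kappa$ increases from $0$ to a maximum $\kappa_*$ at a point $L_*$, and then decreases to $0$. Numerically,

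$$L_*\approx2.279,\qquad\kappa_*\approx0.6640,\qquad1/\kappa_*\approx1.5061 .$$

**Theorem 3.**

(a) *If $\theta<1/\kappa_*$, the input of covariance methods is uninformative for every sequence of window lengths.*

(b) *If $\theta>1/\kappa_*$, let $L_-<L_+$ be the two solutions of $\theta\kappa(L)=1$, and let $T/\tau\to L\in[0,\infty]$. For $L\in(L_-,L_+)$, the spectral method with $n=1$ recovers the clusters. For $L\notin[L_-,L_+]$, the input of covariance methods is uninformative.*

(c) *If $\lambda<1$ and $\theta_+<1/\kappa_*$, the input of order-blind methods is uninformative for every sequence of window lengths.*

*Proof.* Every subsequence has a further subsequence along which $T/\tau$ converges in $[0,\infty]$. For a limit in $(0,\infty)$, apply Proposition 2(b) or (c). For the limits $0$ and $\infty$, apply Proposition 3, noting that covariance methods are order-blind. The positive part of (b) is Proposition 1. ∎

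### 5.3 Consequences for practice

**Choice of length.** The length $2.28\,\tau$ works whenever $\theta>1/\kappa_*$, so it can be chosen without knowing the correlations. At $\theta=2$, general methods need $0.79\,\tau$ days, while covariance methods need between $0.84\,\tau$ and $5.9\,\tau$ days.

For large $\theta$, we have $L_{\min}\sim L_-\sim1/\theta$ and $L_+\sim4\theta$. The lower end is the static threshold $T=N/\lambda^2$. When $\rho_0=0$, the critical length diverges at $\rho_1\approx2/\sqrt{N\tau}$, before the correlation reaches zero.

**Rank correlations.** If $\lambda\le0.65$, then $\theta_+<1.5\,\theta$. There is then a range of $\alpha$ with $\theta>1$ and $\theta_+<1/\kappa_*$. In that range the spectral method succeeds, while every algorithm applied to the Spearman matrix of one window fails at every length. This includes the Ward and Spearman combination recommended for the static model by Marti et al. [2016].

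**Heavy tails.** Theorem 2 still holds if the $X^t$ are multiplied by positive i.i.d. variables independent of everything else. This covers multivariate Student returns.

Impossibility carries over because such returns can be simulated from Gaussian ones. For recovery, first rescale each $PX^t$ to length $\sqrt d$. Since $\max_t\big|\|PY^t\|/\sqrt d-1\big|=o_P(1)$, the resulting matrix is within $o_P(1)$ of the Gaussian $\mathcal Y$ in operator norm. This adds only $o_P(1)$ to the eigenvalue and to the eigenvector equation in Proposition 1.

## 6 Discussion

The results concern two symmetric blocks, independent Markov switching and the limit $N\to\infty$. Within this model, several questions remain open.

- The spectral method attains the minimal length, but we do not show that an efficient method attains the accuracy $q$. The method also uses $\tau$.
- The bound for order-blind methods matches the covariance threshold only as $\lambda\to0$.
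- We do not treat the boundary cases $L=L_{\min}$, $L=L_\pm$ and $\theta=1/\kappa_*$.

Two extensions seem the most useful.

- With more blocks or a hierarchy, each $m_b$ becomes a matrix, and the sorting argument of Lemma 3 no longer applies.
- Exponentially weighted covariance matrices retain some information about dates. They obey the limits in Theorems 1 and 2, but Theorem 3 does not cover them.

In this model a window becomes too long only when its days are pooled. A method that keeps the dates loses nothing from a longer history, and it can recover clusters that no single covariance window reveals.
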